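# Strategyproof Linear Regression through Data Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who supply the labels for a regression often care about the predictions at their own data points, and least squares rewards them for exaggerating. A strategyproof mechanism removes this incentive at some cost in fit. For $n$ agents with one point each, Chen, Podimata, Procaccia and Shah (2018) placed the worst-case increase in squared loss between a factor of $2$ and a factor of $n$, and asked whether $n$ can be improved. We show that the optimal factor is exactly $d+1$, where $d$ is the number of model parameters. A deterministic, group strategyproof mechanism attains it, and randomization cannot improve it. For agents who hold arbitrarily many points, we give a randomized mechanism without payments whose factor is $O(d)$, which is again the optimal order.

## 1 Introduction

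A regression model is often fitted to data reported by the people it will affect. A retail chain, for example, may predict demand from store managers' reports and then allocate stock by those predictions. A manager whose prediction is too low can raise it by inflating her report. We would like a fitting rule under which honest reporting is always in her interest.

Such rules exist. Dekel et al. (2010) showed that least absolute deviations is strategyproof when each agent holds one point. Its squared loss, however, can be about $n$ times the optimum. Chen et al. (2018) proved that a factor of $2$ is unavoidable and asked for a mechanism that beats $n$. We know of no later improvement of either bound. Less is known when agents hold several points, where the payment-free mechanisms of Dekel et al. cover only one-parameter models.

We approach both questions through data deletion. Izzo et al. (2021) delete a group of points by giving them *synthetic labels*, namely the predictions of the model trained without them. A small block of the hat matrix relates these labels to the real ones. For our purposes, the useful feature is that an agent cannot influence her own synthetic labels. They separate her cost into a part she controls and a part she does not. This tells us how much fit strategyproofness must sacrifice, and how much noise will cancel the gain from lying.

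**Summary of contributions.**

- For agents with one point each, we give a deterministic, group strategyproof mechanism whose loss is at most $d+1$ times the optimum. It extends to ridge regression and convex constraints.
- We show that $d+1$ is optimal for every $d$, even among randomized mechanisms that are only truthful in expectation.
- For agents with any number of points, we give a mechanism that is truthful in expectation and has expected loss $O(d)$ times the optimum.

## 2 Notation and Problem Setup

Features are public, labels are private, and no payments are allowed.

- $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$ and full column rank, with $n>d$. An intercept counts as one of the $d$ columns.
- $Y\in\mathbb R^n$ is the vector of true labels. The loss is $L(\theta)=\|X\theta-Y\|^2$, with minimizer $\theta^{\rm full}$.
- $H=X(X^\top X)^{-1}X^\top$ is the hat matrix. Its trace is $d$.
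- The rows are partitioned among the agents. Agent $a$ holds the block $(X_a,Y_a)$, and her *leverage* $\ell_a$ is the sum of $H_{ii}$ over her rows.
- A *mechanism* maps reported labels to a possibly random $\theta\in\mathbb R^d$. It is *$c$-efficient* if truthful reports give $\mathbb E\,L(\theta)\le c\,L(\theta^{\rm full})$ for every $Y$.

When each agent holds one point, we use the model of Chen et al. Agent $i$ has a *single-peaked* preference over her prediction: she strictly prefers $q$ to $q'$ whenever $q'<q\le y_i$ or $y_i\le q<q'$. A deterministic mechanism is *strategyproof* if no agent with any such preference can gain by lying, whatever the others report. It is *group strategyproof* if no coalition can lie so that some member gains and none loses.

For randomized mechanisms, and for agents with several points, the cost of agent $a$ is $\|X_a\theta-Y_a\|^2$. A mechanism is *truthful in expectation* if reporting $Y_a$ minimizes her expected cost, whatever the others report. Squared error is single-peaked, so every strategyproof mechanism has this property.

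## 3 Methods

We first review the existing approaches and the deletion identity that we will use.

**Least absolute deviations.** Minimizing $\sum_i|x_i^\top\theta-y_i|$, with suitable tie-breaking, is group strategyproof and $n$-efficient (Dekel et al., 2010; Chen et al., 2018). A better analysis cannot remove the dependence on $n$. Take $d=1$, $(x_1,y_1)=(n-2,1)$, and $(x_i,y_i)=(1,0)$ for $i>1$. The fit is $\theta=0$, and its loss is $1+(n-2)^2/(n-1)>n-2$ times the optimum.

**Volume sampling.** Dereziński and Warmuth (2017) interpolate $d$ points drawn with probability proportional to their squared volume. The expected loss is at most $(d+1)L(\theta^{\rm full})$. Their goal was to save labels, but since each point is either fitted exactly or ignored, the method is also a truthful randomized mechanism for one-point agents. It fails for larger agents, because a selected label moves the predictions at its owner's other points.

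**Data deletion.** Give each agent a positive semidefinite (PSD) weight matrix $\Omega_a$ such that $S=\sum_aX_a^\top\Omega_aX_a$ is invertible. For reported labels $Y'$, let $\mu$ and $R$ be the minimizer and the minimum of

$$\sum_a (X_a\theta-Y'_a)^\top\Omega_a(X_a\theta-Y'_a). \tag{1}$$

Let $\theta^{\setminus a}$ be any minimizer of (1) with agent $a$ deleted, and let $R^{\setminus a}$ be that minimum. Her synthetic labels are $\hat Y^{\setminus a}=X_a\theta^{\setminus a}$. Her block of the weighted hat matrix is $K_a=X_aS^{-1}X_a^\top\Omega_a$.

If she reported $\hat Y^{\setminus a}$, the fit would be $\theta^{\setminus a}$. This is the observation behind the leave-$k$-out algorithm of Izzo et al. We use it in the following form (Appendix A).

**Lemma 1.** *With $\alpha=Y'_a-\hat Y^{\setminus a}$,*

$$X_a\mu=\hat Y^{\setminus a}+K_a\alpha,\qquad R=R^{\setminus a}+\alpha^\top\Omega_a(I-K_a)\alpha .$$

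Table 1 compares the earlier guarantees with ours.

| Setting | Earlier bounds | This paper |
|---|---|---|
| One point each, deterministic | between $2$ and $n$ | exactly $d+1$ |
| One point each, randomized | at most $d+1$ (implicit) | exactly $d+1$ |
| Several points each, randomized | none known to us for $d\ge2$ | $\Theta(d)$ |

*Table 1: The best efficiency that can be guaranteed for all designs with $d$ parameters.*

## 4 The Leverage-Weighted Fit

A strategyproof mechanism cannot follow a label that it does not fit exactly, since its owner would then exaggerate. If that label becomes a large outlier, the prediction stays where it is, as though the point had been deleted. Lemma 1 suggests that this multiplies the loss by $1/(1-H_{ii})$.

Points of high leverage should therefore be hard to outvote. We weight point $i$ by $\sqrt{H_{ii}}$, the largest change in its prediction per unit change in the whole prediction vector.

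> **Algorithm 1: The leverage-weighted fit**
>
> 1. Before any label is reported, compute $w_i=\sqrt{H_{ii}}$ for each $i$.
> 2. Given reports $y'_i$, minimize $\sum_i w_i\,|x_i^\top\theta-y'_i|$.
> 3. Return the minimizer of least Euclidean norm.

**Theorem 2.** *When each agent holds one point, Algorithm 1 is group strategyproof and $(d+1)$-efficient.*

The incentive property is known for any fixed weights (Dekel et al., 2010; Chen et al., 2018). The new parts are the choice of weights and the loss bound. Appendix B proves both claims. Steps 2 and 3 are a linear program and a convex quadratic program.

### 4.1 Outlier deletion and optimality

The argument about outliers can be made exact.

**Proposition 3.** *Suppose a deterministic strategyproof mechanism is $c$-efficient and fails to fit point $i$ exactly on some input. Then $c\,(1-H_{ii})\ge1$. For $n=d+1$, the best efficiency of such a mechanism on the design $X$ is exactly $1/(1-\min_iH_{ii})$.*

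If $d+1$ points have equal leverage, this value is $d+1$. The same obstruction persists with randomization, with an intercept, and with arbitrarily many agents.

**Theorem 4.** *For all $d,N\ge1$, there is a design with an intercept and $n=Nd(d+1)$ one-point agents on which every $c$-efficient mechanism that is truthful in expectation has $c\ge d+1$.*

Both proofs are in Appendix C. Theorems 2 and 4 together answer the question of Chen et al.

**Corollary 5.** *The best efficiency that strategyproof mechanisms can guarantee for linear regression with $d$ parameters is exactly $d+1$.*

### 4.2 Extension to ridge regression

Let $\Theta\subseteq\mathbb R^d$ be nonempty, closed and convex. For $\lambda>0$, put $L_\lambda(\theta)=L(\theta)+\lambda\|\theta\|^2$ and $H_\lambda=X(X^\top X+\lambda I)^{-1}X^\top$. Here $X$ may have any shape and rank. Replace Step 2 by

$$\min_{\theta\in\Theta}\ \sum_i\sqrt{(H_\lambda)_{ii}}\;|x_i^\top\theta-y'_i|+\sqrt\lambda\,\|\theta\|. \tag{2}$$

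**Theorem 6.** *This mechanism is group strategyproof. On truthful reports, its output satisfies $L_\lambda(\hat\theta)\le(2+\operatorname{tr}H_\lambda)\min_{\Theta}L_\lambda$.*

The factor thus depends only on the effective dimension $\operatorname{tr}H_\lambda$.

## 5 The Noisy Fit for Agents with Several Points

An agent with several points can misreport one label to improve the fit at another. We counter this by adding noise whose variance is proportional to the reported residual $R$. Exaggerating then pulls the mean toward her, but it also makes her predictions noisier. We want these two effects to cancel.

Suppose the output has mean $\mu$ and covariance $R\,(X^\top X)^{-1}$. Her expected cost is $\|X_a\mu-Y_a\|^2+\ell_aR$. Suppose also that the weights satisfy

$$K_a=\ell_a\Omega_a\quad\text{for every }a, \tag{3}$$

so that $K_a$ is symmetric and PSD. Write $\beta=Y_a-\hat Y^{\setminus a}$. By Lemma 1, her expected cost is

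$$
\begin{aligned}
&\|K_a\alpha-\beta\|^2+\alpha^\top K_a(I-K_a)\alpha+\ell_aR^{\setminus a}\\
&\qquad=(Y'_a-Y_a)^\top K_a(Y'_a-Y_a)+\beta^\top(I-K_a)\beta+\ell_aR^{\setminus a}.
\end{aligned}\tag{4}
$$

Her report appears only in the first term on the right, which is minimized by telling the truth.

For one-point agents, unit weights satisfy (3). In general, (3) follows from the optimality conditions of a log-determinant program. That program may put too much weight on a few agents, so we run it on a random subset of them.

**Lemma 7.** *There is an absolute constant $\delta>0$ with the following property. For every design, there are random numbers $\omega_a\ge0$ with $\Pr(\omega_a>0)\le\ell_a/\delta$ such that, in every outcome,*

$$\tfrac12X^\top X\preceq\sum_a\omega_aX_a^\top X_a\preceq\tfrac32X^\top X .$$

> **Algorithm 2: The noisy fit**
>
> 1. Draw $\omega$ as in Lemma 7, and let $T=\{a:\omega_a>0\}$.
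> 2. Set $\Omega_a=0$ for $a\notin T$. Choose PSD matrices $(\Omega_a)_{a\in T}$ to maximize $\log\det S-\sum_a\ell_a\operatorname{tr}\Omega_a$.
> 3. Given the reports, compute $\mu$ and $R$ from (1).
> 4. Return $\theta\sim N\big(\mu,\ R\,(X^\top X)^{-1}\big)$.

**Theorem 8.** *For any number of agents with any number of points each, Algorithm 2 is truthful in expectation and $(1+3d/\delta)$-efficient.*

The proofs are in Appendix D. By Theorem 4, the linear dependence on $d$ is optimal. Steps 1 and 2 use no labels and can be done in advance. We make no claim about their running time, and our value $\delta=200^{-3}$ is not optimized.

## 6 Related Work

Perote and Perote-Peña (2004) studied strategyproof fitting of lines. Dekel et al. (2010) introduced the general learning model. For agents with several points, they give mechanisms with payments, and payment-free mechanisms for one-parameter classes under absolute loss. They also conjecture an impossibility in higher dimensions. That conjecture concerns deterministic mechanisms under absolute loss, and Theorem 8 does not decide it.

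Fitting a constant is facility location on a line (Moulin, 1980). There, Feldman and Wilf (2013) showed that the median's factor of $2$ is optimal among deterministic mechanisms. They obtain $3/2$ by randomization when agents minimize expected distance. Theorem 4 concerns expected squared distance. Our hard instance is a version of the division problem of Sprumont (1991), and the noise in Algorithm 2 plays the role of burnt money (Hartline and Roughgarden, 2008).

We take the use of synthetic labels, and the test of a method on growing outliers, from Izzo et al. (2021). The underlying deletion formulas are classical (Craven and Wahba, 1979; Cook and Weisberg, 1982). Our squared weights are sensitivities in the sense of Langberg and Schulman (2010). Step 2 of Algorithm 2 is a D-optimal design problem (Kiefer and Wolfowitz, 1960). The repeated halving in Lemma 7 follows Nitzan et al. (2016) and its randomized use by Dolbeault and Cohen (2022).

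## 7 Conclusion

Strategyproofness multiplies the squared loss of linear regression by exactly $d+1$ in the worst case. If truthfulness in expectation suffices, the factor remains $\Theta(d)$ when agents hold many points. Two questions about that larger setting remain open: whether the factor is exactly $d+1$, and whether a deterministic mechanism can achieve any factor depending only on $d$.

## Appendix A: Proof of Lemma 1

Write $\theta=\theta^{\setminus a}+v$. The loss without agent $a$ has zero gradient at $\theta^{\setminus a}$, so (1) equals

$$R^{\setminus a}+v^\top Sv-2v^\top X_a^\top\Omega_a\alpha+\alpha^\top\Omega_a\alpha .$$

This is minimized at $v=S^{-1}X_a^\top\Omega_a\alpha$. At that point $X_av=K_a\alpha$, and the value is $R^{\setminus a}+\alpha^\top\Omega_a\alpha-\alpha^\top\Omega_aK_a\alpha$. ∎

## Appendix B: Proofs of Theorems 2 and 6

In both theorems the objective is continuous, convex and coercive. Its minimizers over $\Theta$ therefore form a nonempty compact convex set, which has a unique point of least norm. For Theorem 2, take $\Theta=\mathbb R^d$.

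### B.1 Group strategyproofness

We include this known argument for completeness. Fix the reports outside a coalition $C$. Let $\theta$ be the output when $C$ is truthful, and $\theta'$ the output when it lies. Assume no member loses. We show that $v=\theta'-\theta$ is zero.

By single-peakedness, a member who was fitted exactly still is. Every other member's prediction stays put or moves in the direction of her label. Hence, for small $t\in(0,1)$,

$$|x_i^\top(\theta+tv)-y_i|=|x_i^\top\theta-y_i|-t|x_i^\top v|\qquad(i\in C).$$

Let $\Phi$ and $\Phi'$ be the objectives under the two reports. Let $G$ be the sum of the terms that do not belong to $C$, and put $\kappa=\sum_{i\in C}w_i|x_i^\top v|$, where $w_i$ is the weight of point $i$. Then

$$
\begin{aligned}
0&\le\Phi(\theta+tv)-\Phi(\theta)=G(\theta+tv)-G(\theta)-t\kappa,\\
0&\le\Phi'(\theta'-tv)-\Phi'(\theta')\le G(\theta'-tv)-G(\theta')+t\kappa .
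\end{aligned}
$$

By convexity of $G$, the right-hand sides sum to at most zero. Thus $\theta+tv$ minimizes $\Phi$ and $\theta'-tv$ minimizes $\Phi'$. The tie-breaking rule now gives

$$\|\theta\|^2+\|\theta'\|^2\le\|\theta+tv\|^2+\|\theta'-tv\|^2=\|\theta\|^2+\|\theta'\|^2-2t(1-t)\|v\|^2 .$$

So $v=0$, and no member gains. ∎

### B.2 Efficiency

**Lemma 9.** *Let $Z_j$ be finitely many matrices with $d$ columns, $b_j$ vectors, and $w_j\ge0$ numbers such that*

$$\|Z_jv\|^2\le w_j^2\sum_l\|Z_lv\|^2\quad\text{for all } j \text{ and } v .$$

*Put $W=\sum_jw_j^2$. If $\hat\theta$ minimizes $\sum_jw_j\|Z_j\theta-b_j\|$ over a convex set $\Theta$, then for all $\theta\in\Theta$,*

$$\sum_j\|Z_j\hat\theta-b_j\|^2\le(1+W)\sum_j\|Z_j\theta-b_j\|^2 .$$

*Proof.* Let $z_j=Z_j\hat\theta-b_j$ and $e_j=Z_j(\hat\theta-\theta)$, and stack these into vectors $z$ and $e$. We must show $\|z\|^2\le(1+W)\|z-e\|^2$, and may assume $e\neq0$. Define

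$$
g_j=\frac{\langle z_j,e_j\rangle}{\|z_j\|\,\|e\|}\ \text{ if }z_j\ne0,\qquad
g_j=-\frac{\|e_j\|}{\|e\|}\ \text{ if }z_j=0 .
$$

In both cases $|g_j|\le\|e_j\|/\|e\|$. Hence $|g_j|\le w_j$ and $\sum_jg_j^2\le1$.

The one-sided derivative of the objective at $\hat\theta$ in the direction $\theta-\hat\theta$ is $-\|e\|\sum_jw_jg_j$. It is nonnegative, so $\sum_jw_jg_j\le0$.

Let $J=\{j:g_j>0\}$ and $P=\sum_{j\in J}g_j^2$. Then $\sum_{j\notin J}w_j^2\le W-P$ and $\sum_{j\notin J}g_j^2\le1-P$. By Cauchy–Schwarz,

$$P\le\sum_{j\in J}w_jg_j\le\sum_{j\notin J}w_j|g_j|\le\sqrt{(W-P)(1-P)} .$$

Squaring gives $P\le W/(W+1)$. Next,

$$\langle z,e\rangle=\|e\|\sum_jg_j\|z_j\|\le\|e\|\sum_{j\in J}g_j\|z_j\|\le\sqrt P\,\|e\|\,\|z\| .$$

It follows that

$$\|z-e\|^2\ge\|z\|^2-2\sqrt P\,\|e\|\|z\|+\|e\|^2\ge(1-P)\|z\|^2\ge\frac{\|z\|^2}{W+1}.\qquad∎$$

For Theorem 2, take $Z_i=x_i^\top$ and $b_i=y_i$. Cauchy–Schwarz gives $(x_i^\top v)^2\le H_{ii}\|Xv\|^2$, so the lemma applies with $W=\operatorname{tr}H=d$.

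For Theorem 6, add the block $Z_0=\sqrt\lambda I$ with $b_0=0$ and $w_0=1$. Now $(x_i^\top v)^2\le(H_\lambda)_{ii}(\|Xv\|^2+\lambda\|v\|^2)$, so the lemma applies to (2) with $W=1+\operatorname{tr}H_\lambda$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Proposition 3

Suppose agent $i$ reports $y_i$ and receives a prediction $q<y_i$. The other case is symmetric. Keep the other reports fixed, and let $q'$ be her prediction when she reports $t>y_i$.

If $q'<q$, an agent with label $t$ gains by reporting $y_i$. If $q'>q$, some single-peaked preference with peak $y_i$ ranks $q'$ above $q$, and that agent gains by reporting $t$. Hence $q'=q$, and the mechanism's loss is at least $(t-q)^2$.

By Lemma 1 with unit weights, the optimal loss is $R^{\setminus i}+(1-H_{ii})(t-\hat Y^{\setminus i})^2$. Letting $t\to\infty$ gives $c(1-H_{ii})\ge1$.

Now let $n=d+1$. Some label vector cannot be fitted exactly, so $c\ge1/(1-\min_iH_{ii})$. Conversely, let $i$ have the least leverage. Then $H_{ii}<1$, so the other $d$ rows are independent. Delete point $i$ and interpolate the rest. Each agent is either fitted exactly or ignored, so this is strategyproof. Its loss is $(y_i-\hat Y^{\setminus i})^2$. Since $R^{\setminus i}=0$, the optimal loss is $1-H_{ii}$ times that. ∎

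### C.2 Proof of Theorem 4

**Step 1: The design.** Let $v_1,\dots,v_d\in\mathbb R^{d-1}$ be affinely independent, with centroid $v_0$. Place $N$ agents at each feature vector $(1,v_j)$ with $j\ge1$, and $Nd^2$ agents at $(1,v_0)$. The possible predictions $q_0,\dots,q_d$ at these sites are exactly those with $dq_0=q_1+\dots+q_d$.

Consider inputs where all agents at site $j$ have the same label $y_j$. They cannot gain by making a common false report. Indeed, switch them back to the truth one at a time. By truthfulness, no switch increases their common expected cost.

Put $s=d+1$. Set $z_0=-dy_0$ and $\hat z_0=-dq_0$, and for $j\ge1$ set $z_j=y_j$ and $\hat z_j=q_j$. Then $\sum_j\hat z_j=0$ always. The loss is $N\|\hat z-z\|^2$, and the optimal loss is $N(\sum_jz_j)^2/s$.

Define $c_j(z)=\mathbb E(\hat z_j(z)-z_j)^2$ and $C(z)=\sum_jc_j(z)$. Efficiency says that

$$C(z)\le \frac cs\Big(\sum_jz_j\Big)^2. \tag{5}$$

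**Step 2: A local inequality.** Let $\mathbf e_j$ be the $j$-th standard basis vector. When the truth is $z-\mathbf e_j$, site $j$ cannot gain by reporting $z_j$. Therefore

$$c_j(z-\mathbf e_j)\le\mathbb E(\hat z_j(z)-z_j+1)^2=c_j(z)+2\,\mathbb E(\hat z_j(z)-z_j)+1 .$$

Summing over $j$ gives

$$C(z)\ge\sum_jc_j(z-\mathbf e_j)+2\sum_jz_j-s. \tag{6}$$

**Step 3: Averaging.** For integers $M,t\ge0$, let

$$\Delta_t=\Big\{z\in\mathbb Z^s:\ z_j\ge-M\text{ for all }j,\ \sum_jz_j=t\Big\},\qquad F_t=\sum_{z\in\Delta_t}C(z).$$

We have $\Delta_{t-1}+\mathbf e_j\subseteq\Delta_t$ and $c_j\ge0$. Summing (6) over $\Delta_t$ thus gives $F_t\ge F_{t-1}+(2t-s)|\Delta_t|$. Together with (5) and $F_0\ge0$, this yields

$$\frac{ck^2}{s}\,|\Delta_k|\ge\sum_{t=1}^k(2t-s)|\Delta_t|\qquad(k\ge1).$$

Since $|\Delta_t|=\binom{t+sM+s-1}{s-1}$, each ratio $|\Delta_t|/|\Delta_k|$ tends to $1$ as $M\to\infty$. Hence $ck^2/s\ge k(k+1)-sk$. Letting $k\to\infty$ gives $c\ge s$. ∎

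## Appendix D: Proofs of Lemma 7 and Theorem 8

The statements are invariant under a change of basis for $\theta$, so assume $X^\top X=I$. Put $A_a=X_a^\top X_a$, so that $\sum_aA_a=I$ and $\operatorname{tr}A_a=\ell_a$. Agents with $\ell_a=0$ receive $\omega_a=0$ and play no further role.

### D.1 Proof of Lemma 7

We use the higher-rank form of the theorem of Marcus et al. (2015), due to Cohen (2016) and Brändén (2018); see also Xu et al. (2023).

> If finitely many PSD matrices sum to $I$ and each has trace at most $\eta$, they can be split into two classes so that the sum of each class has operator norm at most $(1/\sqrt2+\sqrt\eta)^2$.

The conclusion also holds when the sum is $\preceq I$. To see this, add the remainder in small PSD pieces, apply the theorem, and discard those pieces.

**Step 1: One split.** Let $B_a$ be PSD matrices with $B=\sum_aB_a\preceq2I$ and $\operatorname{tr}B_a\le\varepsilon\le1$. Put $\gamma=\varepsilon^{1/3}$. The matrices $(B+\gamma I)^{-1/2}B_a(B+\gamma I)^{-1/2}$ have sum $\preceq I$ and traces at most $\gamma^2$.

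Since $(1/\sqrt2+\gamma)^2\le\frac12+3\gamma$, there is a split whose two sums $B^{(1)},B^{(2)}$ satisfy $B^{(j)}\preceq(\frac12+3\gamma)(B+\gamma I)$. Then, for $j=1,2$,

$$2B^{(j)}-B\preceq6\gamma B+(1+6\gamma)\gamma I\preceq19\gamma I .$$

Hence $\|B^{(1)}-B^{(2)}\|\le19\varepsilon^{1/3}$.

**Step 2: Repeated halving.** Let $\delta=200^{-3}$ and $\varepsilon_t=\delta2^{-t}$. Choose $t_0\ge0$ with $\varepsilon_{t_0}<\min_a\ell_a$, and start from $\omega_a=1$. For $t=t_0,t_0-1,\dots,0$, apply Step 1 to the matrices $\omega_aA_a$ with $0<\omega_a\ell_a\le\varepsilon_t$. Choose one class by a fair coin, double its weights, and set the weights in the other class to zero.

Round $t$ changes $\sum_a\omega_aA_a$ by at most $19\varepsilon_t^{1/3}$ in norm. These bounds sum to less than $95\delta^{1/3}<\frac12$. By induction, the sum stays between $\frac12I$ and $\frac32I$, which also justifies each use of Step 1.

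A second induction shows that after round $t$, every nonzero weight satisfies $\omega_a\ell_a>\varepsilon_t$. At the end, every nonzero weight therefore exceeds $\delta/\ell_a$. Each round preserves $\mathbb E\,\omega_a=1$, so Markov's inequality gives $\Pr(\omega_a>0)\le\ell_a/\delta$. ∎

### D.2 Proof of Theorem 8

Fix an outcome $\omega$, and hence the set $T$.

**Step 1: The weights satisfy (3).** Give the objective in Step 2 of the algorithm the value $-\infty$ when $S$ is singular. By Lemma 7, it is finite when $\Omega_a=I$ for all $a\in T$. It tends to $-\infty$ as $\sum_a\operatorname{tr}\Omega_a\to\infty$, because each $\ell_a>0$ and the log-determinant grows at most logarithmically. It is also upper semicontinuous. So a maximizer exists, and its $S$ is invertible.

For $a\in T$, the gradient with respect to $\Omega_a$ is $D_a=X_aS^{-1}X_a^\top-\ell_aI$. Adding a PSD matrix to $\Omega_a$ cannot increase the objective, so

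$$X_aS^{-1}X_a^\top\preceq\ell_aI\qquad(a\in T). \tag{7}$$

Rescaling $\Omega_a$ cannot increase it either, so $\operatorname{tr}(D_a\Omega_a)=0$. As $-D_a$ and $\Omega_a$ are both PSD, we get $D_a\Omega_a=0$, which is (3). For $a\notin T$, both sides of (3) vanish.

**Step 2: Truthfulness.** The weights do not depend on any report. The quantities $\beta$ and $R^{\setminus a}$ do not depend on the report of agent $a$. By (4), reporting $Y_a$ minimizes her expected cost for every $\omega$, and hence on average over $\omega$.

**Step 3: Two matrix bounds.** Since $X_a^\top\Omega_aX_a\preceq S$, we have $\Omega_a^{1/2}X_aS^{-1}X_a^\top\Omega_a^{1/2}\preceq I$. This matrix has the same eigenvalues as $K_a=\ell_a\Omega_a$. Therefore

$$\Omega_a\preceq I/\ell_a. \tag{8}$$

Let $\nu$ be a unit eigenvector of $S^{-1}$ for its largest eigenvalue $g$. Then $g\nu\nu^\top\preceq S^{-1}$, so (7) gives $g\|X_a\nu\|^2\le\ell_a$ for $a\in T$. Multiply by $\omega_a$, sum over $a$, and apply both bounds of Lemma 7:

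$$\frac g2\le g\sum_a\omega_a\|X_a\nu\|^2\le\sum_a\omega_a\ell_a\le\frac{3d}2 .$$

Thus

$$S\succeq I/(3d). \tag{9}$$

**Step 4: Efficiency.** Suppose the reports are truthful. Put $r_a=Y_a-X_a\theta^{\rm full}$ and $v=\mu-\theta^{\rm full}$. Since $L(\theta)=L(\theta^{\rm full})+\|\theta-\theta^{\rm full}\|^2$,

$$\mathbb E[L(\theta)\mid\omega]=L(\theta^{\rm full})+\|v\|^2+dR .$$

Evaluating (1) at $\theta^{\rm full}$ gives $\sum_ar_a^\top\Omega_ar_a=R+v^\top Sv$. By (9) and then (8),

$$\|v\|^2+dR\le3d\,(v^\top Sv+R)\le3d\sum_{a\in T}\frac{\|r_a\|^2}{\ell_a}.$$

Finally, $\Pr(a\in T)\le\ell_a/\delta$ and $\sum_a\|r_a\|^2=L(\theta^{\rm full})$. Averaging over $\omega$ gives

$$\mathbb E\,L(\theta)\le\Big(1+\frac{3d}{\delta}\Big)L(\theta^{\rm full}).\qquad∎$$
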